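# A short proof that data-independent promotion gives polynomial characteristic sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** García, López and Vázquez de Parga proved that a red-blue inference algorithm has polynomial characteristic sets if its promotions do not depend on the data, however its merges are chosen. We give a simpler proof. The sample is obtained by applying the promotion rule to the target language, without any merging, and a single invariant then covers every run of the algorithm.

*Keywords:* DFA identification, grammatical inference, characteristic sample

## 1. Introduction

A state-merging algorithm infers a deterministic finite automaton (DFA) from strings labelled as members or non-members of a target language. It stores the strings in a prefix tree and generalizes by identifying states. In *RPNI* [1] and *Blue-Fringe* [2], the states already chosen for the output are called red, and their non-red successors are called blue. Each step either *merges* a blue state with a red one or *promotes* a blue state to red.

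The data such an algorithm needs are measured by its *characteristic samples*, whose presence in the input forces the right answer [3,4]. De la Higuera, Oncina and Vidal [5] showed that these samples can be polynomial when the order of operations ignores the data, but may have to be exponential otherwise. *Blue-Fringe* chooses its merges from the data, yet it has polynomial characteristic samples [6]. García, López and Vázquez de Parga [7, Theorem 3] gave the general reason: only the promotions need to be independent of the data.

Their argument has three stages. It first restricts attention to orders in which prefixes come first, and takes from the order a prefix-closed set of strings with one string for each target state. It then computes separating suffixes by a table-refinement algorithm. Finally, it analyses the runs in two cases, according to whether promotion has priority over merging. We know of no later simplification. Short convergence arguments for related algorithms, such as the recent one in [8], rely on a fixed order of operations.

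The proof below needs no restriction on the order, no table and no division of the runs into cases. We *define* the access strings by iterating the promotion rule, and show that the list offered to this rule depends only on the red set. There is then no need to prove that the algorithm prefers our strings to the others, and no property of the order is ever used. The sample is given by one formula and, as in [7], has a quadratic number of strings.

The ingredients are classical. Samples made of access strings and separating suffixes go back to [3,1], and the version with one suffix for each pair of states also appears in [8]. That merging equivalent states does no harm underlies the convergence of *RPNI* [1]. Enlarging a set of strings by an inequivalent successor is the closing step of Angluin's algorithm [9]. Choosing examples by simulating the learner is familiar from teaching models [10,4], and the description of merging by partitions follows [11]. Our contribution is only the shorter route to the theorem of [7].

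## 2. Definitions and notation

Let $\Sigma$ be an alphabet of $k$ symbols and let $\lambda$ be the empty string. The *canonical order* sorts strings by length and then alphabetically. Throughout, $L\subseteq\Sigma^*$ is a regular language whose minimal complete DFA has $n$ states.

A string $w$ *separates* $u$ and $v$ if exactly one of $uw$ and $vw$ is in $L$. If no string does, $u$ and $v$ are *equivalent*, written $u\equiv v$. This is the Nerode equivalence. It has $n$ classes, and $u\equiv v$ implies $ua\equiv va$ for every $a\in\Sigma$.

Let $w(u,v)$ be the first string in canonical order that separates $u$ and $v$, or $\lambda$ if there is none. Then $w(u,v)=w(v,u)$, and this string depends only on the classes of $u$ and $v$. Its length is less than $n$, because two distinguishable states of an $n$-state DFA are distinguished by a string of length less than $n$ [12]. We use this fact only to bound lengths.

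A *sample of $L$* is a finite set $D$ of strings, each labelled $+$ if it is in $L$ and $-$ otherwise. A sample $C$ is *characteristic* for an algorithm if the algorithm returns the minimal DFA of $L$ on every sample $D\supseteq C$ of $L$.

Let $P$ be the set of prefixes of the strings in $D$. The Moore machines we consider have as states the blocks $[u]$ of a partition of $P$. The initial state is $[\lambda]$, and $[u]$ moves to $[ua]$ on the symbol $a$ whenever $ua\in P$. Hence every $u\in P$ leads to $[u]$. The output of a block is the common label of its strings from $D$, or "?" if it has none. The *prefix tree Moore machine* $PTMM(D)$ corresponds to the partition into singletons.

To *merge* two states, unite their blocks and then restore determinism: as long as there are $ua,va\in P$ with $a\in\Sigma$, $[u]=[v]$ and $[ua]\ne[va]$, unite $[ua]$ and $[va]$. By induction on the length of $w$, the resulting partition satisfies

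$$[u]=[v]\ \text{ and }\ uw,vw\in P\quad\Longrightarrow\quad[uw]=[vw].\tag{1}$$

The two states are *mergeable* if no resulting block contains strings with opposite labels.

## 3. Convergence from polynomial data

We first recall the family of algorithms, and then build the sample and prove the theorem.

### 3.1. The framework

Algorithm 3.1 is the general scheme of [7], with red and blue states named by the strings that reach them.

**Algorithm 3.1.** Red-blue inference with promotion rule $\pi$.

```
Input: a sample D
1: M = PTMM(D);  red = {λ}
2: loop
3:    blue = {q ∈ red·Σ : q leads to a state of M to which no red string leads}
4:    if blue = ∅ then return M
5:    Merges = {(p,q) ∈ red × blue : the states of p and q are mergeable}
6:    Promotable = {q ∈ blue : q occurs in no pair of Merges}
7:    either merge the states of some pair in Merges,
      or add π(red, Promotable) to red
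8: end loop
```

At line 7 at least one of the two lists is non-empty, and the algorithm acts on a non-empty one. The choice of list and the choice of pair are arbitrary, and may depend on the data in any way.

*Promotion is independent of the input* if $\pi$ is a function fixed in advance, with $\pi(R,X)\in X$ for every finite non-empty $X$. The hypothesis of [7] is the special case in which $\pi(R,X)$ is the first element of $X$ in a fixed order on strings. This case already contains the versions of *RPNI* and *Blue-Fringe* considered there.

In [7] the order is applied to the states of the tree, which agrees with our naming. Indeed, the usual implementation of a merge changes no existing transition of a surviving state, except that it redirects the transition entering the blue state to a red state. So a blue successor by $a$ of the red tree state $r$ is the tree state $ra$ whenever $ra\in P$, and this is the only case that arises below.

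### 3.2. A simpler proof

For a set $R$ of strings, let

$$N(R)=\{q\in R\Sigma:\ q\not\equiv p\text{ for all }p\in R\}.$$

Put $S_1=\{\lambda\}$ and, as long as $N(S_i)\neq\emptyset$, put

$$S_{i+1}=S_i\cup\{\pi(S_i,N(S_i))\}.\tag{2}$$

Each step adds a string from a new class, so the sequence ends with a set $S$ of at most $n$ strings, all of length less than $n$. Let $K=\{\lambda\}\cup S\Sigma$, which contains $S$. Our sample is

$$C=\{u\,w(u,v):\ u,v\in K\}.\tag{3}$$

Taking $v=u$ shows that $K\subseteq C$.

**Example 1.** Let $L$ consist of the strings over $\{a,b\}$ in which the numbers of $a$'s and $b$'s are congruent modulo 3, and let $\pi$ choose the first string in dictionary order. Then $N(S_1)=\{a,b\}$, $S_2=\{\lambda,a\}$, $N(S_2)=\{aa,b\}$ and $S=\{\lambda,a,aa\}$. Hence $K=\{\lambda,a,b,aa,ab,aaa,aab\}$.

The suffix $w(u,v)$ is $a$ if $u$ and $v$ are inequivalent and both outside $L$, and it is $\lambda$ otherwise. The positive strings of $C$ are $\lambda,ab,ba,aaa$, and the negative ones are $a,b,aa,aab,aaba$.

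**Theorem 2** (García, López and Vázquez de Parga [7]). *An instance of Algorithm 3.1 whose promotion is independent of the input has a polynomial characteristic sample for every regular language $L$, whatever its merging order. More precisely, $C$ has at most $n(kn+1)$ strings, each of length less than $2n$, and every run on every sample $D\supseteq C$ of $L$ returns the minimal DFA of $L$.*

**Proof.** The set $K$ has at most $kn+1$ strings, each of length at most $n$. In (3), each of them receives at most $n$ suffixes, one for each class, and each suffix has length less than $n$. This gives the bounds.

Consider any run on $D$. We show that it maintains the following invariant, which clearly holds at the start:

> $(*)$ Strings in the same block are equivalent, and $red=S_i$ for some $i$.

Assume $(*)$, and let $p$ be red and $q$ blue. Both lie in $K\subseteq P$. We claim that

$$[p]\text{ and }[q]\text{ are mergeable}\iff p\equiv q.\tag{4}$$

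If $p\not\equiv q$, let $w=w(p,q)$. By (3), $pw$ and $qw$ are in $D$ with opposite labels, and by (1) the merge would put them in one block. If $p\equiv q$, the first union joins equivalent strings. So does each later union, because $u\equiv v$ implies $ua\equiv va$. Every resulting block therefore consists of equivalent strings and has no opposite labels. This proves (4), and also shows that merges preserve $(*)$.

By (4), the promotable strings are the blue strings that lie in $N(S_i)$. Every string of $N(S_i)$ is blue, since it lies in $K\subseteq P$ and, by $(*)$, shares its block with no red string. Hence $Promotable=N(S_i)$. By (2), a promotion turns $S_i$ into $S_{i+1}$. It changes no block, so it too preserves $(*)$.

The run stops, because there are fewer than $n$ promotions and each merge lowers the number of blocks. At the end no string is blue, so each string of $red\,\Sigma\subseteq P$ shares its block with a red string, equivalent to it by $(*)$. By induction on length, every $x\in\Sigma^*$ then leads to a block $[r]$ with $r$ red and $r\equiv x$. As $r\in K\subseteq D$, the output of this block is $+$ if $x\in L$ and $-$ otherwise. Thus $M$ is a complete DFA for $L$. Every block is reached by its own strings, so $M$ has at most $|red|\le n$ states and is minimal. $\square$

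**Example 3.** Run the algorithm on the sample of Example 1. The first step must promote $a$. Now $Merges=\{(\lambda,ab)\}$ and $Promotable=\{aa,b\}$. Whether this merge is done at once or postponed, the second list stays the same, so the next promotion is that of $aa$.

The string $b$ then stops being promotable and becomes mergeable with $aa$. The remaining merges are $(aa,b)$, $(\lambda,aaa)$, $(a,aab)$ and, if it was postponed, $(\lambda,ab)$. In any order they produce the three-state automaton of $L$.

## 4. Conclusions

On an input that contains $C$, a red and a blue state are mergeable exactly when they are equivalent. The list of promotable states is then determined by the red set, and neither further data nor the choice of merges can alter it. The promotions can therefore be computed in advance from the target language, and this proves the theorem of [7].

Since the argument never examines the promotion rule, it covers every fixed order on strings, as well as rules that do not come from an order. For a given rule, the same sample serves all merging strategies.
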